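# A Staircase for Linear Shuffling with Flexible Function Assignment and Few Transmissions per Node

Claude

*Autonomous unpublished manuscript*

*Abstract*—Song, Srinivasavaradhan and Fragouli considered $n$ nodes that hold each message with probability $p$ and may decide which node computes which of $K\le n/2$ two-input functions. They showed that no communication is needed above a threshold near $p=n^{-1/2}$, and that below it linear coding saves at most a constant factor. We ask what this factor is. We study functions with disjoint inputs, and scalar linear schemes over a fixed field in which each node transmits a bounded number of times. For $K=\Theta(n)$ and $p=n^{-\alpha}$, the optimal number of transmissions is a staircase with infinitely many steps. It equals $(1-1/\ell+o(1))K$ whenever $\alpha\ge 5/9$ lies strictly between $\frac{3\ell-5}{4\ell-6}$ and $\frac{3\ell-2}{4\ell-2}$, for an integer $\ell\ge2$. The steps accumulate at a second percolation point: for $3/4\le\alpha<1$, coding saves only $o(K)$ transmissions. For $1/2<\alpha<5/9$ we show only that the gain is asymptotically between 2 and 3.

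## I. INTRODUCTION

In wireless distributed computing, nodes often collect their own data, so the system designer cannot choose the placement. Two tools remain for reducing communication: assigning each function to a suitable node, and coding the broadcasts.

Song, Srinivasavaradhan and Fragouli [1] studied these tools for $K$ functions of two messages each, when each of $n$ nodes holds each message with probability $p$. Above the threshold $\sqrt{\log K/n}$, flexible assignment alone removes the need for data shuffling. Below it, their Theorem 2 states that coding saves at most an unspecified constant factor.

In this paper we ask how much coding saves, and at what allocation probability it starts to save anything. Flexibility makes the question delicate. Each function has about $2np$ candidate nodes holding one of its inputs, and we may choose among them to create coding opportunities. However, an opportunity is useful only if some node holds the messages needed to transmit for it.

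As an example, suppose we want the common friends of three pairs of users $\{A,A'\}$, $\{B,B'\}$, $\{C,C'\}$, and five nodes hold the friend lists
$$\{b_A,b_B\},\quad \{b_B,b_C\},\quad \{b_{A'},b_B\},\quad \{b_{B'},b_C\},\quad \{b_{C'},b_A\}.$$
Uncoded shuffling takes three transmissions. If instead the first two nodes broadcast $b_A-b_B$ and $b_B-b_C$, the other three decode $b_A$, $b_B$ and $b_C$, respectively, and each computes one function. In the same way, $2\ell-1$ nodes can serve $\ell$ functions with $\ell-1$ transmissions. Longer patterns save less, but they appear in sparser placements.

Our main result is a matching converse, for disjoint inputs and scalar linear schemes with few transmissions per node. In the ranges given in Theorem 1, packing the shortest abundant pattern is asymptotically optimal. The competing schemes may combine any number of messages in a transmission and any number of transmissions in a decoder. Such schemes therefore begin to save a constant fraction at $p=n^{-1/2}K^{-1/4+o(1)}$, polynomially below the threshold of [1].

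Section II gives the model. Section III establishes the staircase, Section IV treats a central server and unlimited transmissions per node, and Section V discusses related work.

## II. PROBLEM FORMULATION

We write $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$, and $f\ll g$ means $f/g\to0$. Logarithms are to base 2. "Almost surely" means with probability $1-o(1)$ as $K\to\infty$.

There are $n$ nodes and $K$ functions $f_k(b_{k1},b_{k2})$. The $2K$ inputs are distinct messages in $\mathbb F_q$, so each message serves one function. Each node $i$ holds each message independently with probability $p$, and $S_i$ is the set of messages it holds. Let $H_i\subseteq[K]$ be the set of functions with at least one input in $S_i$. Throughout we assume
$$2K\le n\le K^2,\qquad \frac{\log K}{n}\ll p\ll \frac1{\sqrt n},\qquad \log q=o(\log K).\tag{1}$$

A *scheme* is chosen after the placement is known. It assigns the functions to $K$ distinct nodes and specifies $T$ broadcasts, each a linear combination of messages held by its sender. Both inputs of each function must be linear combinations of the broadcasts and of the messages held by its assigned node. The *load* of a scheme is the largest number of broadcasts made by one node.

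We denote the minimum of $T$ by $T_\lambda$ for load at most $\lambda$, by $T_\infty$ for unlimited load, and by $T_{un}$ for uncoded broadcasts. In a *centralized* scheme, a server holding all messages makes the broadcasts, and the minimum is $T_{cen}$. Thus $T_{cen}\le T_\infty\le T_\lambda\le T_1$.

A function is *covered* if some node holds both its inputs. The expected number of covered functions is at most $Knp^2=o(K)$. Hence almost surely only $o(K)$ functions are covered, and $T_{un}\ge(1-o(1))K$.

Define exponents $\beta,\gamma,\mu$ by
$$np^2=K^{-\beta},\qquad p=K^{-\gamma},\qquad \mu=(\beta+\gamma)/2 .$$
Then $n=K^{2\gamma-\beta}$ and $np^3=K^{-2\mu}$. For large $K$, (1) gives
$$0\le\beta\le\mu\le\gamma\le2,\qquad 2\gamma-\beta\ge1,\qquad \mu\ge\frac{1+3\beta}4.\tag{2}$$

## III. CODED SHUFFLING WITH FLEXIBLE ASSIGNMENT

We first locate the steps.

**Definition 1.** *For $\ell\ge1$, let $p_\ell=n^{-1/2}K^{-(\ell-1)/(4\ell-2)}$, the solution of $K^{\ell-1}(np^2)^{2\ell-1}=1$. These values decrease to $p_\infty=n^{-1/2}K^{-1/4}$.*

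The next theorem is our main result. It follows from Lemmas 1–3.

**Theorem 1.** *Assume (1), and let $\lambda\ge1$ satisfy $\lambda\log(q\log K)=o(\log K)$. Almost surely $T_{un}=(1-o(1))K$, and the following hold.*

1. *If $p\gg p_2$, then $(\frac13-o(1))K\le T_\lambda\le(\frac12+o(1))K$. If also $np^3\le K^{-2/3}$, which is automatic when $K\le n^{3/4}$, then $T_\lambda=(\frac12+o(1))K$.*
2. *If $\ell\ge3$ is fixed and $p_\ell\ll p\ll p_{\ell-1}$, then $T_\lambda=(1-\frac1\ell+o(1))K$.*
3. *If $p\le p_\infty K^{o(1)}$, then $T_\lambda=(1-o(1))K$.*

### A. Allocation Probability Above $p_\ell$

One transmission per node suffices to reach each step.

**Lemma 1.** *Almost surely $T_1\le K$ and $T_{un}\le K$. For fixed $\ell\ge2$ and $p\gg p_\ell$, almost surely $T_1\le(1-\frac1\ell+o(1))K$.*

*Proof.* An *$\ell$-cycle* consists of distinct functions $k_1,\dots,k_\ell$ and $2\ell-1$ distinct nodes. Write $x_j=b_{k_j1}$, with indices modulo $\ell$. For $j<\ell$, the $j$-th *sender* holds $x_j,x_{j+1}$ and broadcasts $x_j-x_{j+1}$. For $j\le\ell$, the $j$-th *worker* holds $b_{k_j2}$ and $x_{j+1}$. It decodes $x_j$ and computes $f_{k_j}$.

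Fix $\epsilon>0$. We will choose a small $c=c(\ell)>0$, and then an integer $J$ with $(1-c/2)^J\le\epsilon$. By coupling, the placement contains $J+1$ independent placements of probability $p'=p/(J+1)$. We use one per round. At all times at least $n/2$ nodes have not transmitted, and at least $n/2$ have no function. New senders and workers are taken from these sets.

Suppose one of the first $J$ rounds starts with $K'\ge\epsilon K$ unserved functions. The expected number of $\ell$-cycles on them is
$$\Lambda=\Theta\big(K'^{\ell}(np'^2)^{2\ell-1}\big)\gg K.$$
Keep each independently with probability $cK'/\Lambda$. Condition on a given cycle being present and kept. Consider the other kept cycles that share with it exactly $j$ functions, $t$ nodes and $g$ node–message incidences. Their expected number is
$$O\big(cK'^{1-j}n^{-t}p'^{-g}\big),$$
with a constant depending only on $\ell$. If $t_2$ shared nodes carry two shared incidences, then $n^{-t}p'^{-g}\le(np'^2)^{-t_2}$, because $np'\ge1$. There are three kinds of overlap.

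- If $j=0$, then $g=0$ and $t\ge1$, and the bound is $O(c)$.
- If $j=1$, then $t_2=0$, and the bound is $O(c)$.
- If $j\ge2$, view the nodes as edges on the functions. They form a cycle with all but one edge doubled, so $t_2\le(j-1)\frac{2\ell-1}{\ell-1}$. Since $p\gg p_\ell$ and $np'^2\le1$, the bound is $o(1)$.

For small $c$, the expected number of kept cycles that meet no other kept cycle is thus at least $cK'/2$. We use these cycles. After $J$ rounds, at most $2\epsilon K$ functions remain in expectation.

In the last round, take each remaining function $k$ in turn. Choose an available sender holding $b_{k1}$ and an available worker holding $b_{k2}$, and send $b_{k1}$ uncoded. This fails with probability at most $2K(1-p')^{n/2}=o(1)$. Since $\epsilon$ is arbitrary, Markov's inequality gives the second claim. The last round alone gives the first. □

### B. Allocation Probability Below $p_{\ell-1}$

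For a set $X$ of functions, define its *overlap* as
$$M(X)=\sum_{i=1}^n(|H_i\cap X|-1)_+ .$$
The next lemma bounds an arbitrary scheme in terms of the overlaps of disjoint sets.

**Lemma 2.** *Let $\lambda\log(q\log K)=o(\log K)$ and fix $\rho\in(0,1]$. Almost surely, every scheme of load at most $\lambda$ with $T\le K$ has the following property. There are a number $r\ge0$, a set $F\subseteq[K]$, and a partition of $F$ into clusters $X$ with $(1-\rho)|X|<1$, such that*
$$T\ge r+\rho(K-|F|)-o(K),\tag{3}$$
*and, for every $\nu\in[0,\mu]$,*
$$\nu(|F|+r)\le r+(\nu-\beta)_+\sum_{X}M(X)+o(K).\tag{4}$$
*For centralized schemes with $T\le K$, the same holds with $\nu|F|$ on the left of (4). The error terms are uniform over schemes.*

The proof has three steps. We first discard some functions and slightly enlarge the span of the broadcasts, so that it has few indecomposable vectors of each size. We then describe the vectors that the nodes transmit or decode with, cheapest first. Those already in the span of earlier ones cost very little to describe. Finally, we compare the length of this description with the probability that the nodes hold the messages involved. Appendix A contains the full proof.

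Below $p_{\ell-1}$, sets of fewer than $\ell$ functions have little overlap.

**Lemma 3.** *Fix $\ell\ge3$ and let $p\ll p_{\ell-1}$. Almost surely, every partition of a set $F\subseteq[K]$ into sets $X$ of size less than $\ell$ satisfies*
$$\sum_X M(X)\le\frac{2(\ell-2)}{\ell-1}|F|+o(K).$$

*Proof.* Singletons have overlap zero. Fix $X$ of size $j$ with $2\le j<\ell$. The summands of $M(X)$ are independent, and each equals $t\in\{1,\dots,j-1\}$ with probability $O(p^{t+1})$. Since $np^{t+1}(np^2)^{-t}=(np)^{1-t}\le1$, we have $\mathbb E\,(np^2)^{-M(X)}=O(1)$. Hence $\Pr\{M(X)\ge t\}=O((np^2)^t)$ uniformly in $t$, and
$$\mathbb E\sum_{|X|=j}M(X)\,\mathbf 1\{M(X)\ge2j-1\}=O\big(K^j(np^2)^{2j-1}\big)=o(K),$$
because $p\ll p_{\ell-1}\le p_j$. Almost surely, then, every such partition has $\sum_XM(X)\le2\sum_X(|X|-1)+o(K)$. Finally, $|X|-1\le\frac{\ell-2}{\ell-1}|X|$. □

*Proof of Theorem 1.* Lemma 1 and Section II give the upper bounds and the value of $T_{un}$. For the lower bounds, we apply Lemma 2 to an optimal scheme.

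For part 1, take $\rho=1/2$ and $\nu=\min(\mu,1/3)$. All clusters are singletons, so (4) gives $r\ge\frac{\nu}{1-\nu}|F|-o(K)$. By (3), $T\ge\frac\nu{1-\nu}K-o(K)$. We have $\nu\ge1/4$ by (2), and $\nu=1/3$ when $np^3\le K^{-2/3}$.

Now let $\ell\ge3$ and $p\ll p_{\ell-1}$, so that $\beta\ge\beta_0:=\frac{\ell-2}{2\ell-3}$. Take
$$\rho=1-\frac1\ell,\qquad d=(\ell+1)(2\ell-3),\qquad \nu=\frac{\ell^2-3}{d}.$$
Direct calculation gives
$$\frac{1+3\beta_0}{4}-\nu=\frac{(\ell-1)(\ell-3)}{4d},\qquad \nu-\beta_0=\frac{\ell-1}{d},\qquad 1-\nu=\frac{\ell(\ell-1)}d .$$
The first identity and (2) show that $\nu\le\mu$. Clusters have size less than $\ell$, so (4) and Lemma 3 yield
$$\ell(\ell-1)r\ge\big(\ell^2-3-2(\ell-2)\big)|F|-o(K)=(\ell-1)^2|F|-o(K).$$
Thus $r\ge\rho|F|-o(K)$, and (3) gives $T\ge\rho K-o(K)$. This proves part 2. In part 3 we have $p\ll p_{\ell-1}$ for every fixed $\ell$, so the same bound holds for every $\ell$. □

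## IV. BENEFIT OF A CENTRAL SERVER

We now measure how much is lost because the nodes must form the broadcasts themselves.

**Theorem 2.** *Under (1), almost surely*
$$T_\infty\ge T_{cen}\ge\Big(\max\big\{\min(\beta,1),\ \min(\mu,\tfrac12)\big\}-o(1)\Big)K\ge\big(\tfrac14-o(1)\big)K.$$
*If $\ell\ge2$ is fixed and $K^{\ell-1}(np^2)^\ell\to\infty$, then almost surely $T_{cen}\le(1-\frac1\ell+o(1))K$.*

*Proof.* Use the centralized form of Lemma 2. With $\rho=1$ and $\nu=\beta$, it gives $r\ge\beta|F|-o(K)$. With $\rho=1/2$ and $\nu=\mu$, the clusters are singletons and $r\ge\mu|F|-o(K)$. In each case, (3) gives the corresponding lower bound.

For the upper bound, repeat the proof of Lemma 1 without senders. Now $\Lambda=\Theta(K'^\ell(np'^2)^\ell)$ and $t_2\le(j-1)\frac{\ell}{\ell-1}$, and the rest is unchanged. □

### A. Unlimited Load

When nodes hold few messages, Theorem 1 applies to all scalar linear schemes.

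**Corollary 1.** *Assume (1) and fix $\epsilon>0$. If $Kp\le K^{-\epsilon}$, then Theorem 1 holds with $T_\infty$ in place of $T_\lambda$. If $K\le n^{2/3-\epsilon}$ and $p_\infty\ll p\le p_\infty K^{o(1)}$, then almost surely*
$$T_\infty=(1-o(1))K,\qquad T_{cen}=\big(\tfrac12+o(1)\big)K.$$

*Proof.* Fix an integer $j>2/\epsilon$. Some node holds $j$ or more messages with probability at most $n(2Kp)^j=o(1)$. Otherwise no node can make more than $j$ independent broadcasts, so $T_\infty=T_j$.

In the second claim, $Kp\le n^{-3\epsilon/4+o(1)}$, so the first claim applies. Also $\beta\to1/2$ and $K(np^2)^2\to\infty$, so Theorem 2 determines $T_{cen}$. □

### B. The Benefit of Coding

We summarize Theorem 1 for $K=\Theta(n)$, $p=n^{-\alpha}$, and fixed $q$ and $\lambda$. The coding gain is $T_{un}/T_\lambda$.

1) $3/4\le\alpha<1$: the computation is feasible, but the gain tends to 1.

2) $2/3<\alpha<3/4$: the gain takes infinitely many limiting values. It tends to $3/2$ for $\alpha\in(\frac23,\frac7{10})$, to $4/3$ for $\alpha\in(\frac7{10},\frac57)$, to $5/4$ for $\alpha\in(\frac57,\frac{13}{18})$, and so on.

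3) $5/9\le\alpha<2/3$: the gain tends to 2, and pairing the functions is asymptotically optimal.

4) $1/2<\alpha<5/9$: the gain is between $2-o(1)$ and $3+o(1)$. We have not determined it.

For unlimited load outside Corollary 1, our converse is Theorem 2, and we do not know whether the whole staircase persists. We do not determine the optimum in the windows $p=\Theta(p_\ell)$, or between $n^{-1/2}$ and the threshold of [1]. Shared inputs, vector linear codes and nonlinear codes are not treated.

## V. RELATED WORK

The model comes from [1], whose bound $\Omega(T_{un})$ is the closest earlier result. That bound is stated for messages serving a bounded number of functions and for all $p$ below the threshold. Our setting is narrower, and we obtain the leading constant. Other work on coded shuffling designs the placement [2], fixes both placement and assignment [3], or uses freedom in the choice of delivered data [4].

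For a fixed assignment and a central server, the problem is index coding, where minrank gives the optimal linear length [5]. The minrank of random graphs was bounded in [6] and determined up to constant factors in [7], [8]. The argument of [1] adapts [7]. We also follow [7] in passing to a subinstance and describing a low-rank object through a sparse basis. Porter and Wootters [9] showed that binary linear codes sent by the nodes need at most twice as many transmissions as centralized ones. Corollary 1 exhibits this factor on random placements.

Cycle codes are standard in index coding [10], and pairwise sums along a tree of senders appear in [11]. Our closure operation is a linear analogue of the closure used for monotone circuit lower bounds in [12], [13]. Its use of random coordinates is related to pinning for sparse random matrices [14]. The count of indecomposable vectors rests on the theorem of Park and Pham [15]. The chains in the appendix are of Harder–Narasimhan type.

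## APPENDIX A: PROOF OF LEMMA 2

We identify a linear combination of messages with its coefficient vector $v\in(\mathbb F_q^2)^K$. Its *support* $\operatorname{supp}v$ is the set of functions $k$ with $v_k\ne0$. The support of a subspace is the union of the supports of its vectors.

For $X\subseteq[K]$, let $E_X$ be the space of vectors supported in $X$. Let $v|_X$ be $v$ with the coordinates outside $X$ set to zero. For a subspace $V$, put $V|_X=\{v|_X:v\in V\}$ and $V[X]=V\cap E_X$.

### A. Closed Subspaces

Let $R\subseteq[K]$ contain each function independently with probability $\eta=1/\log K$. This randomness is unrelated to the placement. Given $F\subseteq[K]$, call a subspace $V\subseteq E_F$ *closed* if it contains every $z\in E_F$ with
$$\Pr\{z\in V+E_R\}\ge1/2 .$$
The spaces $0$ and $E_F$ are closed, and so is any intersection of closed subspaces. Hence every subspace of $E_F$ has a *closure*, the smallest closed subspace containing it.

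**Lemma 4.** *For every subspace $L_0$ and $\rho\in(0,1]$, there are $F\subseteq[K]$ and a closed $L\subseteq E_F$ containing $L_0|_F$ such that*

(a) $\dim L\le\dim L_0|_F+4\eta K$;

(b) $\dim L+\rho(K-|F|)\le\dim L_0+4\eta K$;

(c) $\dim L[X]<\rho|X|$ *for every nonempty* $X\subseteq F$.

*Proof.* Among pairs $(Y,V)$ with $Y\subseteq[K]$ and $V\supseteq L_0+E_Y$, minimize
$$\Psi(Y,V)=2\,\mathbb E\dim(V+E_R)-\dim V-(2-\rho)|Y|.$$
Break ties by maximizing $\dim V+|Y|$. Put $F=[K]\setminus Y$ and $L=V|_F$, so that $V=L\oplus E_Y$.

Since $\mathbb E\dim E_R=2\eta K$, every admissible pair satisfies
$$0\le\Psi(Y,V)-\big(\dim V|_{[K]\setminus Y}+\rho|Y|\big)\le4\eta K.$$
Comparing the minimizer with $(Y,L_0+E_Y)$ gives (a). Comparing it with $(\emptyset,L_0)$ gives (b).

Suppose $z\in E_F\setminus L$ has $\Pr\{z\in L+E_R\}\ge1/2$. Adding $z$ to $V$ raises $\dim V$ by 1 and the expectation by at most $1/2$. So $\Psi$ does not increase, contradicting our choice. Hence $L$ is closed.

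Suppose $X$ violates (c). Passing to $(Y\cup X,V+E_X)$ raises $\dim V$ by $\Delta=2|X|-\dim L[X]\le(2-\rho)|X|$, and raises the expectation by at most $\Delta$. Again $\Psi$ does not increase, a contradiction. □

Call a nonzero $v\in V$ *indecomposable* in $V$ if $v|_X\notin V$ whenever $\emptyset\ne X\subsetneq\operatorname{supp}v$. By repeated splitting, every vector of $V$ is a sum of indecomposable vectors with disjoint supports.

We use the following form of [15, Theorem 1.1], in which $C\ge1$ is an absolute constant and $\xi=\eta/(C\log K)$. If $\mathcal F$ is a nonempty increasing family of subsets of $[K]$ with $\Pr\{R\in\mathcal F\}<1/2$, then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}\xi^{|G|}\le1/2$. In particular, $\emptyset\notin\mathcal G$. Put
$$D=q^2/\xi=Cq^2\log^2K.$$

**Lemma 5.** *A closed subspace $V$ has at most $D^w$ indecomposable vectors whose support has size $w$ and contains a given function.*

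*Proof.* Let $z\in E_F$ be nonzero. We show by induction on $j$ that at most $D^j$ indecomposable vectors $v$ agree with $z$ on $\operatorname{supp}z$ and have exactly $j$ further functions in their support. The case $j=0$ is clear.

If $j\ge1$ and such a $v$ exists, then $z\notin V$. Since $V$ is closed, the quoted theorem applies to $\mathcal F=\{X:z\in V+E_X\}$ and gives a family $\mathcal G$. For each such $v$, the set $\operatorname{supp}v\setminus\operatorname{supp}z$ lies in $\mathcal F$, so it contains some $G\in\mathcal G$. Choosing $G$ and $v|_G$, and applying induction to $z+v|_G$, leaves at most
$$\sum_{G\in\mathcal G}q^{2|G|}D^{j-|G|}\le D^j$$
possibilities. To finish, let $z$ range over the fewer than $q^2\le D$ nonzero vectors supported on the given function. □

### B. A Chain of Subspaces at Each Node

Fix a scheme with $T\le K$, and let $L_0$ be the span of its broadcasts. Take $F$ and $L$ from Lemma 4, and put $r=\dim L$. Then (b) gives (3).

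By (c), $\dim L[X]\le|X|-1$ for every nonempty $X\subseteq F$. Call $X$ *tight* if equality holds. Singletons are tight. The union of two intersecting tight sets is tight, because
$$\dim L[X\cup X']\ge\dim L[X]+\dim L[X']-\dim L[X\cap X'].$$
So the maximal tight sets partition $F$. These are the clusters, and (c) gives $(1-\rho)|X|<1$ for each of them.

If node $i$ lacks an input $b$ of its function, then $L_0$ contains a *decoding vector*, equal to $b$ plus a combination of messages in $S_i$. Take the broadcasts of node $i$ and, if its function lies in $F$, one decoding vector for each input it lacks. Let $P_i\subseteq L$ be spanned by their restrictions to $F$. Then $\dim P_i\le h:=\lambda+2$. For a centralized scheme, we take only the decoding vectors and put $h=2$.

The set $\operatorname{supp}P_i\setminus H_i$ has at most one element. This is the node's own function when it holds neither input, and we call it the *remote* function. For a subspace $Z\subseteq L$ with $\operatorname{supp}Z\subseteq\operatorname{supp}P_i$, define
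$$s(Z)=\dim Z-|\operatorname{supp}Z\setminus H_i|.$$
We suppress the dependence on $i$. Note that $s$ is monotone under inclusion.

The decoding vectors are independent modulo the node's own broadcasts, since each is the only generator involving its missing input. Thus $s(P_i)$ is the dimension spanned by the restricted broadcasts of node $i$, plus 1 if its function is in $F$ and it lacks an input. Put $s_{tot}=\sum_is(P_i)$. By (a), and because only $o(K)$ functions are covered,
$$|F|+r-o(K)\le s_{tot}\le2K.\tag{5}$$
For a centralized scheme, the lower bound is $|F|-o(K)$.

Next we define weights at node $i$. For $k\in H_i\cap F$, let $y(k)=1/2$ if the cluster of $k$ contains another element of $H_i$, and $y(k)=1/3$ otherwise. Put $\omega(k)=1-y(k)$. On the remote function, put $y=\omega=0$. The weight of a set is the sum over its elements, and the weight of a subspace is that of its support. For $Z$ as above,
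$$s(Z)\ge1\quad\Longrightarrow\quad y(Z)\ge1.\tag{6}$$
Indeed, $|\operatorname{supp}Z|\ge\dim Z+1$, so the support contains at least $s(Z)+1\ge2$ elements of $H_i$. If it contains at least three, then $y(Z)\ge1$. If it contains exactly two, it is tight, and both have $y=1/2$.

We build a chain of subspaces of $P_i$, starting from $0$. Let $Q^-$ be the current subspace. While $s(Q^-)<s(P_i)$, choose $Q$ with $Q^-\subset Q\subseteq P_i$ and $s(Q)>s(Q^-)$ that minimizes the slope
$$\theta=\frac{\omega(Q)-\omega(Q^-)}{s(Q)-s(Q^-)}.$$
The slopes are nondecreasing, since otherwise two consecutive steps taken together would beat the first. Combine all steps of slope less than 1, if there are any, into one *merged* step, and assign it $\theta=1$.

For a step $Q^-\to Q$, define:

- $\sigma=s(Q)-s(Q^-)$;
- $u$, the number of elements of $H_i$ in $\operatorname{supp}Q\setminus\operatorname{supp}Q^-$;
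- $u_2$, the number of these elements with $y=1/2$;
- $a=u-\theta\sigma$.

Then
$$0\le a\le\frac{u-u_2}3+\frac{u_2}2,\qquad\text{and } a\ge1\text{ in the first step of each node.}\tag{7}$$
For an unmerged step, this follows from $a=y(Q)-y(Q^-)$ and (6). For a merged step, $\sigma\ge\omega(Q)$ gives $a\le y(Q)$, and $a=|\operatorname{supp}Q|-\dim Q\ge1$. In particular, every step has $1\le\theta\sigma\le u\le2\theta\sigma$.

### C. Describing a Step

Sort the steps of all nodes by increasing $\theta$. Break ties by node label and then by position in the chain. Start with $V=0$. At a step $Q^-\to Q$, put $\delta=\dim(V+Q)-\dim V$, and replace $V$ by the closure of $V+Q$.

Just before the step, $V$ is closed and contains $Q^-$. Since $L$ is closed, $V\subseteq L$ throughout, and so
$$\sum\delta\le r.\tag{8}$$

**Lemma 6.** *Given $F$, $Q^-$ and the space $V$ before the step, $Q$ can be specified by naming at most $a+\theta\delta$ functions of $\operatorname{supp}Q\setminus\operatorname{supp}Q^-$ and giving*
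$$O\big((\dim Q-\dim Q^-)\,|\operatorname{supp}Q|\,\log D\big)$$
*further bits.*

*Proof.* Let $Q'=Q\cap V$, so that $\delta=\dim Q-\dim Q'$. Extend a basis of $Q^-$ to one of $Q'$. Split each added vector into indecomposable vectors of $V$ with disjoint supports, which we call *pieces*. In the hypergraph formed by the supports of the pieces, call a component *detached* if it avoids $\operatorname{supp}Q^-$.

Name one function in each detached component, and name every function in $\operatorname{supp}Q\setminus\operatorname{supp}Q'$. Run a breadth-first search from $\operatorname{supp}Q^-$ and the named functions. At each function reached, list the pieces through it that have not yet been listed. By Lemma 5, a piece with support size $w$ takes $O(w\log D)$ bits. These sizes sum to at most $(\dim Q-\dim Q^-)|\operatorname{supp}Q|$.

The search finds all of $\operatorname{supp}Q$. We then write down, on this support, vectors extending a basis of $Q^-$ to one of $Q$. Since $q\le D$, the total number of bits is as claimed.

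It remains to count the names. Let $B$ be a detached component. The space $Q^-$ vanishes on $B$, and each added basis vector restricts on $B$ to a sum of pieces. Hence $Q'|_B$ is a nonzero subspace of $V\subseteq L$ with support $B$. In particular, $|B|\ge2$.

*Merged step.* Here $Q^-=0$ and every component is detached, so $\dim Q'\le\sum_B(|B|-1)$. The number of names is therefore at most $|\operatorname{supp}Q|-\dim Q'=a+\delta$.

*Unmerged step.* By (6), a detached component $B$ has $y(B)\ge1$ unless it contains the remote function and $\dim Q'|_B=1$. Call a component with these two properties *exceptional*. There is at most one. If it exists, let $Q''=\{v\in Q':v|_B=0\}$, and otherwise let $Q''=Q'$. Then $Q^-\subseteq Q''$ and $s(Q'')=s(Q')$, since in the exceptional case we lose one dimension and also the remote function.

Let $\chi=1$ if the remote function lies in $\operatorname{supp}Q\setminus\operatorname{supp}Q'$, and $\chi=0$ otherwise. Then $\delta=s(Q)-s(Q')+\chi$.

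Let $A$ consist of the elements of $H_i$ in $\operatorname{supp}Q'\setminus\operatorname{supp}Q^-$ that are outside the exceptional component. The nonexceptional detached components need at most $y(A)$ names. All other names number at most $u-|A|+\chi$, because the exceptional component needs one name and contains an element of $H_i$. The total is at most $u-\omega(A)+\chi$. By the minimality of $\theta$,
$$\omega(A)\ge\omega(Q'')-\omega(Q^-)\ge\theta\big(s(Q'')-s(Q^-)\big)=\theta(\sigma-\delta+\chi).$$
Since $\theta\ge1$, the total is at most $a+\theta\delta$. □

### D. Counting Descriptions

Consider an initial segment of the sorted steps. Suppose it involves $N$ nodes and $W$ names, and put $U=\sum u$. By (7) and Lemma 6, with sums over the segment,
$$N\le\sum a,\qquad W\le\sum(a+\theta\delta),\qquad N\le U,\qquad W\le2U.\tag{9}$$

The *transcript* of the segment consists of $F$, the unordered set of $N$ nodes, the $W$ names in order of use, and a bit string. The string lists the steps of each node, with nodes in label order. For each step it records $\theta$, the number of names, the bits of Lemma 6, and which element of the support, if any, is remote.

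Since $6a$ is an integer, $\theta=(u-a)/\sigma$ takes $O(u)$ bits. Records can be made self-delimiting by doubling their length. At a node that contributes $U_i$ to $U$, every support has size at most $2U_i$, and the dimension increments sum to at most $h$. So the string has $O(hU\log D)$ bits.

From the transcript alone, we can sort the steps and replay them, recovering each $V$ and $Q$. This uses neither $L$ nor the placement. The transcript thus determines $U$ distinct pairs $(i,k)$ with $k\in H_i$. Any fixed set of $U$ pairs has this property with probability at most $(2p)^U$.

Since $\binom nN\le n^N/N!\le e^K(n/K)^N$, the probability that some transcript with parameters $(N,U,W)$ occurs is at most
$$(2e)^K\,(n/K)^N\,K^W\,2^{O(hU\log D)}\,(2p)^U.$$
Take a union bound over the triples for which this expression is less than $2^{-K-N-U-W}$. With probability $1-O(2^{-K})$, none of them occurs for any scheme. Taking logarithms to base $K$ and using $N\le U$ and $W\le2U$, we find that every triple that occurs satisfies
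$$\gamma U\le(2\gamma-\beta-1)N+W+\varepsilon(U+K),$$
where $\varepsilon=O(h\log D/\log K)=o(1)$. By (2) and (9), every initial segment of every scheme therefore satisfies
$$\sum\Big((\gamma-\varepsilon)u-(2\gamma-\beta)a-\theta\delta\Big)\le\varepsilon K.\tag{10}$$

### E. Completing the Proof

The numbers $1/\theta$ lie in $(0,1]$ and are nonincreasing along the sorted list. Summation by parts in (10) gives, over all steps,
$$\sum\frac{(\gamma-\varepsilon)u-(2\gamma-\beta)a-\theta\delta}{\theta}\le\varepsilon K.$$
Using (8) and $\sum u/\theta\le2s_{tot}\le4K$, we obtain
$$\sum\frac{\gamma u-(2\gamma-\beta)a}{\theta}\le r+5\varepsilon K.\tag{11}$$

Let $0\le\nu\le\mu$. Then $2\gamma-\beta-\nu\ge0$, so by (7),
$$\begin{aligned}\gamma u-(2\gamma-\beta)a&=\nu\theta\sigma+(\gamma-\nu)u-(2\gamma-\beta-\nu)a\\&\ge\nu\theta\sigma+\frac{2(\mu-\nu)}3(u-u_2)-\frac{\nu-\beta}2u_2\\&\ge\nu\theta\sigma-(\nu-\beta)_+\frac{u_2}2 .\end{aligned}$$
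Substituting this in (11) and using $\theta\ge1$ gives
$$\nu s_{tot}\le r+(\nu-\beta)_+\sum\frac{u_2}2+o(K).$$

A node with $j\ge2$ elements of $H_i$ in a cluster contributes at most $j/2\le j-1$ to $\sum u_2/2$ from that cluster. With $j\le1$ it contributes nothing. Hence $\sum u_2/2\le\sum_XM(X)$. Together with (5), this proves (4) and its centralized form. □
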